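# A Minimax-Optimal Experimental Design To Distinguish Likelihood And Posterior Codes With Unknown Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn whether a sensory population encodes likelihoods or posteriors, an experimenter varies the stimulus prior. Kuo and Walker (2026) asked which priors to use, and searched numerically over parametric families of two-context tasks. We solve a worst-case form of this design problem, over all encoders and all neural noise. We assume a known observation model and an observer who uses the true prior.

The answer is the *twin design*, in which each trial's prior is the posterior that one extra, independent observation would have produced. For every smooth observation model, in any dimension, this design forces every posterior code to vary across contexts by at least one quarter of the Cramér–Rao variance of its tuning curve. No design guarantees more, and no other smooth design with the same stimulus distribution guarantees as much at every stimulus.

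For Gaussian noise of variance $\sigma^2$ and Gaussian stimuli of variance $\tau^2$, the twin design turns at least a fraction $\sigma^2/(\sigma^2+4\tau^2)$ of any code's information into evidence against the wrong hypothesis. It is the unique optimum among all designs with these stimuli. For one-parameter exponential families with conjugate stimulus distributions, we find the minimax number of trials with its exact constant, in the limit of small error and then weak signal. Adaptive designs cannot improve it.

## 1 Introduction and related work

Two accounts of sensory uncertainty have coexisted for two decades. Under the **likelihood coding hypothesis**, early sensory activity depends on the current evidence alone (Ma et al., 2006). Under the **posterior coding hypothesis**, it depends on the belief that combines this evidence with the prior (Hoyer & Hyvärinen, 2002). Neither hypothesis specifies how a distribution becomes spikes. This freedom lets one kind of code resemble the other (Shivkumar et al., 2018; Haefner et al., 2024).

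Kuo and Walker (2026) made the choice of priors an optimization problem. Their *information gap* compares a likelihood decoder with a posterior decoder, and they maximize it over the separation and width of two priors. Their formulas assume that the encoded distribution can be read out without loss. This leaves open which design is best among all designs, what it guarantees for an unknown noisy encoder, and how many trials it needs.

Other work has also sought tests that depend less on the encoder. Lengyel et al. (2024) test Bayesian models within a class of encodings that includes sampling and distributed distributional codes. Lippl et al. (2024) and Kalburge and Lengyel (2025) propose invariance and minimality as marks of probabilistic representation. To our knowledge, no design has been proved optimal for separating the two hypotheses.

In this work we

1. bound what any design can reveal, by constructing a posterior code that imitates a given likelihood code (Theorem 1);
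2. identify the unique optimal smooth design for every smooth observation model and stimulus distribution (Theorem 2);
3. solve the Gaussian problem among all designs (Theorem 3);
4. bound the number of trials, sharply in the weak-signal limit for conjugate exponential families (Theorem 4).

The twin design builds on two familiar ideas: matching the reliabilities of two cues (Ernst & Banks, 2002), and testing Bayesian updating through its indifference to the order of evidence (see Sarnoff, 2025). The proofs use classical tools, chiefly Rao–Blackwellization, the Cramér–Rao inequality, Hellinger transforms (Le Cam, 1986) and the change of measure of Chernoff (1959).

## 2 Evidence gap

**Experimental paradigm.** Stimuli $\theta$ lie in $\Theta$, a connected open subset of $\mathbb R^d$ or a torus. A *design* $D$ is any probability distribution over priors on $\Theta$. A trial draws a cued context $c$ with prior $p^c\sim D$, then a stimulus $\theta\sim p^c$, then a sensory observation $x\sim p(x|\theta)$. The observer's posterior is
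$$\pi(d\theta)\propto p(x|\theta)\,p^c(d\theta).$$
The *stimulus distribution* is the average prior $\mu=\mathbb E\,p^c$. The experimenter records $c$, $\theta$ and the population response $r$, but not $x$. Observations with proportional likelihood functions are identified, and all spaces are standard Borel.

**Coding hypotheses.** A *likelihood code* $Q$ is any Markov kernel from $x$ to $r$. A *posterior code* $P$ is any Markov kernel from $\pi$ to $r$. These classes allow arbitrary nonlinearities, correlated noise, sampling and partial recordings.

**Limits of the decoder comparison.** Two difficulties appear at this generality.

First, noise can reverse the comparison. Suppose a posterior code reports $\pi$ with probability $a$ and is otherwise silent. On silent trials the likelihood decoder, which is handed the prior, gains $I(\theta;c)$. On the other trials it loses at most $I(\theta;x|c)$. For small $a$ it therefore wins, although the code is a posterior code.

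Second, a code can belong to both classes. With priors $\mathcal N(\pm m,s^2)$ and Gaussian noise of variance $\sigma^2$, the posterior is equivalent to $x\pm\sigma^2m/s^2$. A sinusoid of this quantity with period $2\sigma^2m/s^2$ is tuned to the stimulus, yet it does not depend on the context.

**Evidence gap for each hypothesis.** We therefore use the criterion of Chernoff (1959). Write $Q_D$ and $P_D$ for the laws of $(c,\theta,r)$, and define the *evidence gaps*
$$\Gamma_L(Q,D)=\inf_P \mathrm{KL}(Q_D\|P_D),\qquad \Gamma_P(P,D)=\inf_Q \mathrm{KL}(P_D\|Q_D).$$
Each is the excess cross-entropy per trial of the best response model available to the wrong hypothesis.

For a real-valued *readout* $\phi(r)$, such as a spike count or a decoder output, put
$$A(\theta,c)=\mathbb E[\phi\,|\,\theta,c],\qquad \bar A(\theta)=\mathbb E[\phi\,|\,\theta],\qquad C(\theta)=\operatorname{Var}(A\,|\,\theta).$$
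We call $\bar A$ the *tuning curve* and $C$ the *context variance*. Every likelihood code has $C=0$.

**The twin design.** Given $\mu$, draw $\theta\sim\mu$ and then a cue $c\sim p(\cdot|\theta)$ from the observation model itself. Show the cue before the stimulus. The context prior is then
$$p^c(d\theta)\propto p(c|\theta)\,\mu(d\theta).\tag{1}$$
Given $\theta$, the cue and the observation are independent and identically distributed. The posterior is symmetric in them.

## 3 Task optimization over all context priors

### 3.1 General observation models

Fix a design and a likelihood code $Q$. Define the *imitation* of $Q$ as follows: given $\pi$, draw $\tilde x$ from the conditional law of $x$ given $\pi$, and apply $Q$ to $\tilde x$. This is a posterior code.

**Theorem 1 (ceiling).** *For every observation model, design and likelihood code $Q$, the imitation has the same joint law of $(\theta,r)$ as $Q$. For any square-integrable readout, let $\xi(x)=\mathbb E_Q[\phi|x]$. The context variance of the imitation satisfies*
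$$C(\theta)\le\tfrac14\operatorname{Var}(\xi(x)\,|\,\theta)\quad\text{for $\mu$-almost every }\theta.\tag{2}$$

The variance on the right is the part of the response variability that comes from sensory noise. No choice of priors forces a posterior code with the same tuning to display more than a quarter of it.

For the lower bound we need smoothness. Call a family of densities $p(x|\theta)$ *smooth* if it is positive and continuously differentiable in $\theta$, and its Fisher matrix is finite and continuous. From now on the observation model is smooth, with score $s_\theta(x)=\nabla_\theta\log p(x|\theta)$ and positive definite Fisher matrix $J(\theta)$. The distribution $\mu$ has a positive continuous density.

A design is *smooth* if its context densities $q(c|\theta)$ form a smooth family. This includes the twin design, and the Gaussian, Student and Cauchy designs of Kuo and Walker on the line.

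The *Cramér–Rao variance* of a tuning curve is $\nabla\bar A^\top J^{-1}\nabla\bar A$. It bounds from below the variance of any function of $x$ with that tuning curve. The context effect guaranteed by a smooth design is
$$\eta_D(\theta)=\inf\frac{C(\theta)}{\nabla\bar A(\theta)^\top J(\theta)^{-1}\nabla\bar A(\theta)},$$
where the infimum runs over all posterior codes and bounded readouts with $\nabla\bar A(\theta)\ne0$.

**Theorem 2 (optimality and uniqueness).** *Every smooth design satisfies $\eta_D(\theta)\le\frac14$ for all $\theta$. Equality holds for all $\theta$ if and only if $D$ is the twin design of its stimulus distribution.*

One design is thus best at all stimuli simultaneously, and the observation model determines the shape of its priors through (1).

Dropping smoothness of the design cannot raise the constant. Apply (2) to a countable family of bounded functions $\xi$ that approximates the scores. At almost every $\theta$, the ratios of their imitations have infimum at most $\frac14$.

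### 3.2 Gaussian observation model

Let $x|\theta\sim\mathcal N(\theta,\sigma^2)$, as in Kuo and Walker, and let $\mu=\mathcal N(0,\tau^2)$. Put
$$w=\frac{\tau^2}{\tau^2+\sigma^2},\qquad \kappa=\frac{\sigma^2}{\sigma^2+4\tau^2}.$$
The twin design has Gaussian priors of variance $w\sigma^2$, with means drawn from $\mathcal N(0,w\tau^2)$.

An uninformative code fits both hypotheses, so we measure evidence relative to the information $I=I(r;\theta,c)$ in the response. Let $\kappa_L(D)$ and $\kappa_P(D)$ be the infima of $\Gamma_L/I$ and $\Gamma_P/I$ over the codes of the respective class with $0<I<\infty$.

**Theorem 3.** *Let $D$ be any design, smooth or not, with stimulus distribution $\mathcal N(0,\tau^2)$.*

*(a) If $D$ is the twin design, then $\kappa_L(D)=\kappa_P(D)=\kappa$. Otherwise both are strictly smaller than $\kappa$.*

*(b) Let $Q_\nu$ be the likelihood code $r|x\sim\mathcal N(x,\nu^2)$, with $\nu\ge0$. Then*
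$$\Gamma_L(Q_\nu,\mathrm{twin})\ge\tfrac12\log\Big(1+\frac{\kappa\tau^2}{\nu^2+\sigma^2}\Big),\qquad \Gamma_L(Q_\nu,D)\le\tfrac12\log\Big(1+\frac{\kappa\tau^2}{\nu^2+\frac34\sigma^2}\Big).$$

For example, when $\tau=\sigma$, at least one fifth of any code's information becomes evidence against the wrong hypothesis. The guarantee is the same for both hypotheses, whereas the two decoder gaps of Kuo and Walker differ by up to an order of magnitude.

Part (b) shows that the design also serves highly informative codes. By concavity of the logarithm, it obtains at least three quarters of the best possible evidence at every noise level $\nu$.

## 4 Number of trials

Let $d=1$, and fix a continuous stimulus feature $g$ with mean $0$ and variance $1$ under $\mu$. For a readout with $|\phi|\le1$, call $\varepsilon=\mathbb E[\phi(r)g(\theta)]$ its *signal*. Two constants of the observation model govern the number of trials.

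- Let $b$ be the Stein kernel of $g$ (Stein, 1986). It solves $(b\mu)'=-g\mu$, with $b\mu$ vanishing at the ends of $\Theta$, or periodic on the circle. Assume that $B=\mathbb E[b^2J]$ is finite.
- Let $\xi(x)$ be a square-integrable unbiased estimator of $g(\theta)$, assumed to exist, and put $N=\mathbb E(\xi-g)^2$.

**The test.** In the twin design, compute on each trial
$$X^L=2\phi(r)\,b(\theta)\,s_\theta(c),\qquad X^P=\phi(r)g(\theta)-X^L.\tag{3}$$
We show that $X^L$ has mean zero for every likelihood code, and $X^P$ has mean zero for every posterior code. Their means sum to $\varepsilon$.

Put $V=1+4B$, enumerate the rationals as $\lambda_1,\lambda_2,\dots$, and for $H\in\{L,P\}$ define
$$M_n^H=\sum_{k\ge1}2^{-k}\exp\sum_{i\le n}\Big(\lambda_kX_i^H-\frac{\lambda_k^2}{6}\big((X_i^H)^2+2V\big)\Big).$$
Stop when one of these first reaches $1/\delta$, and reject the corresponding hypothesis.

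**Competing procedures.** A general procedure may choose a new design with stimulus distribution $\mu$ on each trial, using all past data. It stops at a time $T$ and rejects one hypothesis. It is *$\delta$-valid* if, for every code, it rejects a hypothesis containing that code with probability at most $\delta$.

**Theorem 4.**

*(a) The test above is $\delta$-valid. For every code of either class with signal $\varepsilon\neq0$,*
$$\limsup_{\delta\to0}\frac{\mathbb ET}{\log(1/\delta)}\le\frac{2(1+4B)}{\varepsilon^2}.$$

*(b) There are likelihood codes with $r=\pm1$, $\phi(r)=r$ and signals $\varepsilon\to0$ on which every family of $\delta$-valid procedures satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb ET}{\log(1/\delta)}\ge(1-o(1))\,\frac{2(1+4/N)}{\varepsilon^2}.$$

*(c) Suppose that $p(x|\theta)=e^{\theta x-\Lambda(\theta)}$, that $\mu\propto e^{n_0(x_0\theta-\Lambda(\theta))}$ with $n_0>0$ vanishes at both ends of the interval $\Theta$, and that $\mathbb E\Lambda''<\infty$. Let $g$ be $\Lambda'$, standardized. Then $B=1/N=1/n_0$, so the bounds match.*

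In the setting of (c), the minimax number of trials is therefore asymptotic to
$$\frac{2}{\varepsilon^2}\Big(1+\frac4{n_0}\Big)\log\frac1\delta.$$
This covers Gaussian observations (with $n_0=\sigma^2/\tau^2$), Poisson observations and binomial observations.

**Orientation.** Take von Mises noise of concentration $k$, uniform $\mu$ and $g=\sqrt2\cos\theta$. Let $R=I_1(k)/I_0(k)$, a ratio of Bessel functions. Then $b=-\sqrt2\sin\theta$ and $\xi=\sqrt2\cos x/R$ give $B=kR$ and $N=R^{-2}-1$. The identity $I_2=I_0-2I_1/k$ and Turán's inequality $I_0I_2\le I_1^2$ give $BN\le2$. The two bounds are thus within a factor of two, and their ratio tends to one as $k\to\infty$.

## 5 Results for finitely many contexts

For continuous observations, the twin design uses a continuous cue. For orientation, a guarantee against all encoders does require infinitely many contexts. Finitely many contexts approximate the twin design when the encoder is Lipschitz or the model is Gaussian.

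**Proposition 5.**

*(a) Let $\Theta$ be the circle and $p(x|\theta)=e^{L(x-\theta)}$. If $D$ has finitely many contexts, each with a positive continuous prior density, then $\Gamma_L(Q,D)=0$ for every likelihood code $Q$.*

*(b) In the setting of Section 4, suppose the subject is shown only a binned cue $[c]$. If a posterior code has $\mathbb E[\phi|\pi]$ Lipschitz in total variation with constant $\ell$, then*
$$|\mathbb EX^P|\le\ell\sqrt{V\,I(\theta;c\,|\,x,[c])/2}.$$

*(c) In the Gaussian model with $g=\theta/\tau$, keep only the twin contexts $c=j/\sqrt K$ with $|j|\le K$, with frequencies proportional to the twin density of $c$. For every code and every $|\phi|\le1$, the statistic in (3) for the true hypothesis has mean $O(e^{-aK})$. The constant $a>0$ and the implied constant depend only on $\sigma$ and $\tau$.*

By (c), $O(\log(1/\varepsilon))$ Gaussian priors of equal width make this bias negligible next to a signal $\varepsilon$.

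## 6 Discussion and conclusions

Likelihood and posterior codes can be distinguished without a model of the encoder. The optimal design makes the context worth exactly one more look at the stimulus. A weaker context barely moves the posterior. A stronger context predicts the stimulus so well that its effect passes for ordinary tuning. When the two are matched, a posterior code cannot respond to the observation without responding equally to the cue.

The test also gives posterior coding a quantitative prediction, $\mathbb EX^P=0$. Context dependence alone, which attention could produce, does not imply this identity.

**Scope and limitations.** We assume a known observation model, a correctly learned prior, stimuli drawn from the cued prior, and a fixed code acting independently across trials. The cue must not drive the recorded neurons directly. Posteriors over an internal variable other than $\theta$ are covered only when they are functions of $\pi$.

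Optimality is in the worst case over encoders, so another design may be better for one particular encoder. Outside the Gaussian model, uniqueness is proved among smooth designs. Outside conjugate exponential families, the bounds of Theorem 4 need not match.

## A Technical appendices

Throughout, $\|\cdot\|$ is the $L^2$ norm. A posterior code enters the mean readout only through $f(\pi)=\mathbb E[\phi|\pi]$, and every bounded measurable $f$ occurs in this way. We write $A_f=\mathbb E[f(\pi)|\theta,c]$.

### A.1 Proof of Theorem 1

The law of $\theta$ given $(x,c)$ is $\pi$. Hence $\theta$ and $(x,c)$ are independent given $\pi$. It follows that $(\theta,\tilde x)$ has the law of $(\theta,x)$, which proves the first claim.

Put $g=\mathbb E[\xi|\theta]$ and $\hat\xi=\mathbb E[\xi|\pi]=\mathbb E[\xi|\pi,\theta]$. The imitation has $f=\hat\xi$. Given $\theta$, the variables $\xi-\hat\xi$ and $\hat\xi-g$ are centered and orthogonal. Their sum $\xi-g$ and their difference
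$$u=\xi+g-2\hat\xi$$
therefore have the same conditional variance. Since also $\mathbb E[\xi|\theta,c]=g$, we obtain
$$\mathbb E[u|\theta]=0,\qquad \mathbb E[u^2|\theta]=\operatorname{Var}(\xi|\theta),\qquad A_{\hat\xi}=g-\tfrac12\mathbb E[u|\theta,c].\tag{4}$$
Jensen's inequality gives (2). ∎

### A.2 Proof of Theorem 2

Write $\mathbb E_\theta$ for expectation under $p(x|\theta)q(c|\theta)$, and $t_\theta(c)$ for the score of $q$. Smooth families are differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). So both scores have mean zero, and for bounded $f$,
$$\nabla\bar A(\theta)=\mathbb E_\theta[f(\pi)(s_\theta(x)+t_\theta(c))].\tag{5}$$
At a fixed $\theta$, both $C(\theta)$ and the right side of (5) are continuous in $f\in L^2$. We may therefore use square-integrable $f$ in the definition of $\eta_D(\theta)$, with (5) defining the gradient.

**Step 1: upper bound.** Fix $\theta$ and a direction $v\ne0$. Put
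$$s=v\cdot s_\theta(x),\qquad t=v\cdot t_\theta(c),\qquad j=\mathbb E_\theta s^2>0,\qquad j'=\mathbb E_\theta t^2.$$
By Cauchy–Schwarz, $\nabla\bar A^\top J^{-1}\nabla\bar A\ge(v\cdot\nabla\bar A)^2/j$.

The variable $f_0=s+t=v\cdot\nabla\log(\pi/\mu)(\theta)$ is a function of $\pi$. It has $C(\theta)=j'$ and $v\cdot\nabla\bar A=j+j'$. Hence
$$\eta_D(\theta)\le\frac{jj'}{(j+j')^2}\le\frac14.\tag{6}$$

**Step 2: the twin design.** Here $q=p$, and $f(\pi)$ is symmetric in $(x,c)$. The two terms of (5) are equal, so
$$\nabla\bar A(\theta)=2\,\mathbb E_\theta[A_f\,s_\theta(c)].\tag{7}$$
Given $\theta$, the projection of $A_f$ onto the coordinates of $s_\theta(c)$ therefore has variance $\frac14\nabla\bar A^\top J^{-1}\nabla\bar A$. This is at most $C(\theta)$, so $\eta_D\equiv\frac14$.

**Step 3: equality balances the scores.** Suppose $\eta_D\equiv\frac14$. By (6), $j'=j$. The quadratic form
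$$F(f)=4j\operatorname{Var}_\theta(A_f)-\big(\mathbb E_\theta[f(s+t)]\big)^2$$
is nonnegative and vanishes at $f_0$. Its bilinear form therefore vanishes at $(f_0,f)$ for every $f$, which says
$$4j\,\mathbb E_\theta[ft]=2j\,\mathbb E_\theta[f(s+t)].$$
Since $v$ and $\theta$ were arbitrary,
$$\mathbb E_\theta[f(\pi)s_\theta(x)]=\mathbb E_\theta[f(\pi)t_\theta(c)]\quad\text{whenever }\mathbb E_\theta f^2<\infty.\tag{8}$$

**Step 4: the Hellinger transforms agree.** Fix stimuli $\theta_1,\dots,\theta_m$ and weights $\alpha_i>0$ with $\sum_i\alpha_i<\frac12$. Put $\alpha_0=1-\sum_i\alpha_i$ and
$$W_p=\prod_{i=1}^m\Big(\frac{p(x|\theta_i)}{p(x|\theta)}\Big)^{\alpha_i},\qquad H_p(\theta)=\mathbb E_\theta W_p=\int p(x|\theta)^{\alpha_0}\prod_{i=1}^mp(x|\theta_i)^{\alpha_i}\,dx>0.$$
Define $W_q$ and $H_q$ in the same way from $q$.

Hölder's inequality gives $\mathbb E_\theta W_p^2\le1$, so $\mathbb E_\theta|W_p\,v\cdot s_\theta|\le(v^\top Jv)^{1/2}$. This bound is continuous in $\theta$. By Fubini's theorem, $H_p$ is absolutely continuous along segments in direction $v$, with derivative $\alpha_0\mathbb E_\theta[W_p\,v\cdot s_\theta]$. The same holds for $H_q$.

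The product $W_pW_q$ is a square-integrable function of $\pi$, since it is built from ratios of values of $\pi/\mu$. Insert it into (8). The independence of $x$ and $c$ given $\theta$ yields
$$H_q\,\partial_vH_p=H_p\,\partial_vH_q.$$
Thus $H_p/H_q$ is constant along segments, and hence on the connected set $\Theta$.

At $\theta=\theta_m$ the last factor of each $W$ equals one, which leaves the same ratio for $m-1$ stimuli. For $m=0$ the ratio is one. By induction, $H_p=H_q$.

**Step 5: the designs agree.** Fix $\theta_0$, and consider the random continuous functions
$$\ell_x=p(x|\cdot)/p(x|\theta_0),\qquad \ell_c=q(c|\cdot)/q(c|\theta_0)$$
under the stimulus $\theta_0$. By Step 4, the vectors $(\log\ell_x(\theta_i))_i$ and $(\log\ell_c(\theta_i))_i$ have equal, finite Laplace transforms on an open set of $\alpha$. They therefore have the same law. Continuous functions are determined by countably many values, so $\ell_x$ and $\ell_c$ have the same law.

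Put $Z(\ell)=\int\ell\,d\mu$. The marginal law of $c$ has density $Z(\ell_c)$ relative to its law under $\theta_0$, and $p^c=\ell_c\,\mu/Z(\ell_c)$. Hence $\mu$ and the law of $\ell_c$ determine the distribution of priors. It is that of the twin design. ∎

### A.3 Proof of Theorem 3

**Guarantee of the twin design.** We use a known contraction inequality (Erkip & Cover, 1998). If $U,U'$ are jointly Gaussian with correlation $\rho$, and $r-U-U'$ is a Markov chain, then $I(r;U')\le\rho^2I(r;U)$. Indeed, the conditional entropy power inequality and convexity give
$$e^{-2I(r;U')}\ge\rho^2e^{-2I(r;U)}+1-\rho^2\ge e^{-2\rho^2I(r;U)}.$$

In the twin design, $\pi$ is a function of $x+c$. So the response law of a posterior code depends on $(\theta,c)$ only through $S=\theta+c$. That of a likelihood code depends only on $\theta$. The pair $(\theta,S)$ is Gaussian, with squared correlation $1-\kappa$.

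Minimizing the divergence over all kernels from $S$, or from $\theta$, gives
$$\Gamma_L\ge I(r;\theta|S)=I(r;\theta)-I(r;S)\ge\kappa I,$$
$$\Gamma_P\ge I(r;S|\theta)=I(r;S)-I(r;\theta)\ge\kappa I.$$
For $Q_\nu$, we have $\operatorname{Var}(\theta|S)=\kappa\tau^2$, so $I(r;\theta|S)$ equals the first bound in (b).

**Upper bound for any design.** Take bounded $\xi$ and $f$, and put $g_\xi=\mathbb E[\xi|\theta]$. Consider the codes with $r=\pm1$ and means $\gamma\xi(x)$ and $\gamma f(\pi)$. As $\gamma\to0$, up to terms $O(\gamma^3)$:

- their divergence in either direction is $\frac{\gamma^2}2\|g_\xi-A_f\|^2$;
- their informations are $\frac{\gamma^2}2\operatorname{Var}g_\xi$ and $\frac{\gamma^2}2\operatorname{Var}A_f$.

Hence
$$\|g_\xi-A_f\|^2\ge\max\{\kappa_L\operatorname{Var}g_\xi,\ \kappa_P\operatorname{Var}A_f\}.$$
By continuity this extends to square-integrable $\xi$ and $f$. Take $\xi=x$ and optimize over affine changes of $f$, or of $\xi$. For every nonconstant $A_f$, we get
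$$\max\{\kappa_L,\kappa_P\}\le1-\operatorname{corr}^2(\theta,A_f).\tag{9}$$

Now take $f=\hat x=\mathbb E[x|\pi]$ and $u=x+\theta-2\hat x$. By (4), $\|u\|=\sigma$ and
$$\operatorname{corr}^2(\theta,A_{\hat x})=\frac{\tau^2}{\tau^2+\frac14\|\mathbb E[u|\theta,c]\|^2}\ge1-\kappa.\tag{10}$$
So $\kappa_L\le\kappa$ and $\kappa_P\le\kappa$.

**Uniqueness.** Suppose that either constant equals $\kappa$. Then (10) is an equality, so $u$ is a function of $(\theta,c)$. The variable $2\hat x-x=\theta-u$ is thus a function of $(x,c)$ and also of $(\theta,c)$. Given $c$, the law of $(\theta,x)$ is equivalent to a product measure. This variable is therefore a function $a(c)$ alone.

By (9), $A_{\hat x}$ maximizes the correlation with $\theta$ over the linear space of all $A_f$. So the projection of $\theta$ onto the closure of this space is $(1-\kappa)A_{\hat x}$. The residual is a function of $(\theta,c)$ orthogonal to every $A_f$, hence to every $f(\pi)$:
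$$\mathbb E[\theta-(1-\kappa)A_{\hat x}\,|\,\pi]=0.$$
Substituting $A_{\hat x}=\theta-u/2=\hat x+(\theta-x)/2$ gives
$$\mathbb E[\theta|x,c]=\frac{1-\kappa}{1+\kappa}\,\hat x=\frac{\tau^2\,(x+a(c))}{\sigma^2+2\tau^2}.$$

The posterior mean equals $\sigma^2\partial_x\log\int e^{(\theta x-\theta^2/2)/\sigma^2}p^c(d\theta)$, so it determines the prior (compare Diaconis & Ylvisaker, 1979). Hence $p^c=\mathcal N(wa(c),w\sigma^2)$ for almost every $c$. These priors average to $\mathcal N(0,\tau^2)$. Dividing characteristic functions shows that their means have law $\mathcal N(0,w\tau^2)$. This is the twin design, and (a) follows.

**Upper bound in (b).** Put
$$\beta=\frac{1-\kappa}2,\qquad v_0=\nu^2+(1-\beta^2)\sigma^2\ge\nu^2+\tfrac34\sigma^2.$$
Given $(\theta,c)$, the response law of $Q_\nu$ equals the mixture over $x$ of $\mathcal N((1-\beta)\theta+\beta x,\,v_0)$. Compare it with the posterior code $\mathcal N(2\beta\hat x,\,v_0+\kappa\tau^2)$, whose response law is a mixture over the same $x$.

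The component means differ by $\kappa\theta+\beta u$. By (4), this has mean square $\kappa^2\tau^2+\beta^2\sigma^2=\kappa\tau^2$. Joint convexity bounds the divergence of the mixtures by the average divergence of the components, which is $\frac12\log(1+\kappa\tau^2/v_0)$. ∎

### A.4 Proof of Theorem 4

**(a)** Put $\psi=2b(\theta)s_\theta(c)$, so that $X^L=\phi\psi$ and $X^P=\phi(g-\psi)$. We have $\mathbb E[\psi|\theta]=0$ and $\mathbb E\psi^2=4B$. Both statistics therefore have second moment at most $V$.

For a likelihood code, $r$ and $c$ are independent given $\theta$, so $\mathbb EX^L=0$.

For a posterior code, (7) gives $|\bar A'|\le2\sqrt J$. Thus $\bar A$ is bounded and locally Lipschitz, and $b\bar A'$ is integrable. Integration by parts and (7) give
$$\mathbb E[\phi g]=-\int\bar A\,(b\mu)'\,d\theta=\mathbb E[b\bar A']=\mathbb E[\phi\psi].$$
Hence $\mathbb EX^P=0$.

Validity follows by the method of mixtures (Robbins, 1970). We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$, valid for all real $y$ (Delyon, 2009). To check it, note that the logarithm of the right side minus that of the left has derivative $y^3/(9+9y+3y^2)$ and vanishes at zero. If $\mathbb EX=0$ and $\mathbb EX^2\le V$, it gives
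$$\mathbb E\,e^{\lambda X-\lambda^2X^2/6}\le e^{\lambda^2V/3}.$$
So under hypothesis $H$, the process $M^H_n$ is a nonnegative supermartingale starting at one. By Ville's inequality it reaches $1/\delta$ with probability at most $\delta$.

The statistic of the other hypothesis has mean $\varepsilon$. Its $k$th exponent is a random walk with increments at most $3/2$ and drift at least $\lambda_k\varepsilon-\lambda_k^2V/2$. Whenever this drift bound is positive, Wald's identity gives
$$\mathbb ET\le\frac{\log(2^k/\delta)+3/2}{\lambda_k\varepsilon-\lambda_k^2V/2}.$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\lambda_k\to\varepsilon/V$.

**(b)** We adapt the change of measure of Chernoff (1959) and Kaufmann et al. (2016). Let $\delta<\frac12$, and let $Q$ be a likelihood code with $\mathbb E_QT<\infty$. If $D_i$ is the design on trial $i$, then
$$\bar D=\frac1{\mathbb E_QT}\,\mathbb E_Q\sum_{i\le T}D_i$$
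is a design with stimulus distribution $\mu$.

The divergence per trial is linear in the design. By the chain rule, the stopped records under $Q$ and under any posterior code $P$ have divergence $\mathbb E_QT\cdot\mathrm{KL}(Q_{\bar D}\|P_{\bar D})$. The procedure rejects posterior coding with probability at least $1-\delta$ under $Q$, and at most $\delta$ under $P$. Data processing, followed by the infimum over $P$, gives
$$\mathbb E_QT\cdot\sup_D\Gamma_L(Q,D)\ge(1-2\delta)\log\frac{1-\delta}\delta.\tag{11}$$

For $0<\gamma<1$, let $\xi_\gamma$ be $\xi$ clipped at $\pm\gamma^{-1/2}$. Put $g_\gamma=\mathbb E[\xi_\gamma|\theta]$ and $N_\gamma=\|\xi_\gamma-g_\gamma\|^2$. As $\gamma\to0$, we have $g_\gamma\to g$ in $L^2$ and $N_\gamma\to N$. The code $Q^\gamma$ with $r=\pm1$ and mean $\gamma\xi_\gamma(x)$ has signal $\varepsilon=\gamma(1+o(1))$.

Given any $D$, compare $Q^\gamma$ with the posterior code of mean $\beta\gamma\,\mathbb E[\xi_\gamma|\pi]$, where $\beta=4/(4+N)$. Two laws on $\{\pm1\}$ with means $m,m'\in[-\sqrt\gamma,\sqrt\gamma]$ have divergence at most $(m-m')^2/(2(1-\gamma))$. Theorem 1 therefore gives
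$$\Gamma_L(Q^\gamma,D)\le\frac{\gamma^2}{2(1-\gamma)}\Big((1-\beta)^2\|g_\gamma\|^2+\frac{\beta^2N_\gamma}4\Big)=(1+o(1))\frac{\varepsilon^2}{2(1+4/N)}.$$
The bound is uniform in $D$, so (11) proves (b).

**(c)** Put $h=\Lambda'-x_0$, so that $\mu'=-n_0h\mu$. Since $\mu$ vanishes at both ends, $\mathbb Eh=0$, and $h$ vanishes at the mode of $\mu$. Tonelli's theorem on each side of the mode gives $\mathbb E\Lambda''=\mathbb Eh'=n_0\|h\|^2$.

We have $g=h/\|h\|$ and $b=1/(n_0\|h\|)$, and we take $\xi=(x-x_0)/\|h\|$. Since $J=\operatorname{Var}(x|\theta)=\Lambda''$, it follows that $B=1/n_0$ and $N=n_0$. ∎

### A.5 Proof of Proposition 5

**(a)** Merge contexts with equal priors. For $c\ne c'$, the function $\log(p^c/p^{c'})$ is nonconstant, so
$$z=\int\log(p^c/p^{c'})\,e^{in\theta}d\theta\ne0\quad\text{for some }n\ne0.$$
If $(x,c)$ and $(x',c')$ give the same posterior, then
$$(e^{inx'}-e^{inx})\int L(y)e^{-iny}dy=z.$$
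The unit circle meets a nontrivial translate of itself in at most two points, so only finitely many $x$ are possible.

Almost surely, then, $\pi$ determines $c$. It also determines the likelihood $\pi/p^c$, and hence $x$. The imitation has $\tilde x=x$ and reproduces $Q_D$ exactly.

**(b)** Let $\pi'$ be the posterior given $(x,[c])$. By A.4, $\mathbb E[f(\pi)(g-\psi)]=0$, so
$$\mathbb EX^P=\mathbb E[(f(\pi')-f(\pi))(g-\psi)].$$
Apply Cauchy–Schwarz, followed by Pinsker's inequality in the form $\mathbb E\,\mathrm{TV}(\pi,\pi')^2\le\frac12I(\theta;c|x,[c])$.

**(c)** Here $\psi=2\tau(c-\theta)/\sigma^2$. For a likelihood code put $z=\theta$. For a posterior code put $z=(x+c)/2$, and note that $\mathbb E[g-\psi|x,c]=-2\tau(c-z)/\sigma^2$. In both cases the relevant statistic satisfies
$$\mathbb E[X|c]=\frac{2\tau}{\sigma^2}\,\mathbb E[F(z)(c-z)\,|\,c]$$
for some function with $|F|\le1$.

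In the twin design, $c-z$ is independent of $z$ and has a centered Gaussian density $\varphi$. Let $\rho_c$ and $\rho_z$ be the twin densities of $c$ and $z$, and let $h=K^{-1/2}$. In the lattice design,
$$\mathbb EX=\frac{2\tau}{\sigma^2}\cdot\frac{\int F(z)\rho_z(z)\sum_{|j|\le K}h\,(jh-z)\varphi(jh-z)\,dz}{\sum_{|j|\le K}h\,\rho_c(jh)}.$$
The denominator is positive and tends to one.

Extend the sum in the numerator to all integers. The Fourier transform of $y\varphi(y)$ vanishes at zero and has Gaussian decay. By Poisson summation, the extended sum is $O(e^{-a/h^2})=O(e^{-aK})$, uniformly in $z$.

The added terms contribute at most
$$\sum_{|j|>K}h\,\rho_c(jh)\,\mathbb E\big[|c-z|\;\big|\;c=jh\big].$$
The conditional expectation is $O(1+|jh|)$, and $|jh|>\sqrt K$. This Gaussian tail is also $O(e^{-aK})$, after decreasing $a$ if necessary. ∎
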